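# Gaussian Input Masking Can Force Superpolynomial Width on Two-Layer Networks at Every Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-layer ReLU network needs only $O(n)$ neurons to fit $n$ training points. We ask how many it needs when the inputs are multiplied by Gaussian masks $c\sim\mathcal N(\mathbf 1,\kappa^2I_d)$. For every fixed $\kappa>0$, we give datasets on which a three-layer network with $O(n+d)$ neurons has vanishing masked loss, while a two-layer network needs width $d^{\Theta(\log n)}$. Below that width it does essentially no better than the zero function, whatever its weights, biases and activations. For a random data model we find the exact range of separations in which this happens. The range is empty under additive noise. Under strong masks, the required width becomes exponential in $n$.

## 1 Introduction

Multiplying the input of a network by random noise is a standard regularizer (Srivastava et al., 2014). It is also what a fading channel does to transmitted data. Kolomvaki et al. (2026) recently analyzed gradient descent on a two-layer ReLU network whose inputs $x$ are replaced by $x\odot c$, with $c\sim\mathcal N(\mathbf 1,\kappa^2I_d)$. For polynomial width and sufficiently small $\kappa$, they bound the training loss by a geometrically decaying term plus an error floor. Their width requirement comes from the theory of unmasked training, where capacity is not the obstacle.

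Masking changes the fitting problem. Each training point becomes a Gaussian cloud, and the network must stay near the label across that cloud. Overlap between clouds causes an error that no predictor can avoid. One might expect a polynomially wide network to be able to remove all other error. This leads to our question:

> *If the labels can be read off the masked inputs, how wide must a two-layer network be to make the masked loss small?*

The answer depends on a feature that additive noise lacks. Since $x\odot c\sim\mathcal N(x,\kappa^2\operatorname{diag}(x)^2)$, the input appears in both the mean and the variance. We show that two hidden layers can use both sources of information cheaply, and that one hidden layer cannot.

**Our Contributions.** To our knowledge, these are the first superpolynomial width lower bounds for fitting a finite training set under random input noise.

- *Two-layer networks under a change of covariance.* A two-layer network detects a small change of covariance only through a low-degree polynomial. The degree is determined by the width alone (Theorem 4.2).
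- *A general lower bound.* On any sufficiently tight cluster of inputs with random labels, two-layer networks need superpolynomial width to improve appreciably on the zero function (Theorem 5.1).
- *Sharp thresholds.* For random clusters with separation parameter $\beta$, the width needed for vanishing loss is as follows (Theorem 5.2 and Proposition 5.3).

| Separation | Two layers, masks | Three layers, masks | Two layers, additive noise |
|---|---|---|---|
| $\beta<\frac1{1+2\kappa^2}$ | impossible | impossible | impossible |
| $\frac1{1+2\kappa^2}<\beta<1$ | $d^{\Theta(\log n)}$ | $O(n+d)$ | impossible |
| $\beta>1$ | at most $2n$ | $O(n+d)$ | at most $2n$ |

- *Exponential width under strong masks.* On an explicit dataset with $d=O(n^2)$ and $\kappa^2=O(n)$, two layers need $\Omega(3^n/n)$ neurons and three layers need $O(n^2)$ (Theorem 5.5).

## 2 Related Work

**Training with Noise.** Bishop (1995) related small input noise to Tikhonov regularization. Helmbold and Long (2016) studied the dropout objective of ReLU networks. Convergence with masks on the hidden neurons was proved by Mianjy and Arora (2020) and Liao and Kyrillidis (2022). Kolomvaki et al. (2026) move the mask inside the activation, and we use their objective. Our lower bounds concern its global minimum, so they apply to every training algorithm.

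**Memorization.** One hidden layer with $O(n)$ neurons fits $n$ points (Zhang et al., 2017), and $O(\lceil n/d\rceil)$ neurons suffice in general position (Bubeck et al., 2020). Without noise, depth can therefore save only polynomial factors in $n$, as in Vardi et al. (2021). Egosi et al. (2025) and Kim et al. (2025) study memorization that is robust to worst-case perturbations. They allow deep networks, and their lower bounds are at most polynomial in $n$ and $d$.

**Depth Separation.** Eldan and Shamir (2016) and Venturi et al. (2022) separate depths two and three with unrestricted weights, using specially designed heavy-tailed distributions. Daniely (2017) and Safran et al. (2024) use compactly supported distributions and bound the weights. Bortolotto et al. (2026) obtain a separation under the Gaussian measure, also with bounded weights. The recent preprint arXiv:2612.41251 treats unrestricted parameters under product distributions. These works construct a hard target function. Here the entire problem is specified by $n$ labeled points that $2n$ neurons interpolate, and the mask alone makes it hard.

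**Techniques.** The low rank of the Hermite tensors of a two-layer network underlies tensor methods for learning (Janzamin et al., 2015; Ge et al., 2018). Bounding size by the rank of a flattening is the partial derivative method (Nisan and Wigderson, 1996). Ghorbani et al. (2019) used the order-two rank constraint to study quadratic networks that distinguish two covariances. We also use low-degree likelihood ratios (see Kunisky et al., 2019) and the strong converse argument of Arimoto (1973). Random labels play the role of random binning in the wiretap channel of Wyner (1975), with the two-layer network as the eavesdropper.

## 3 Problem Setup

Let $\{(x_i,y_i)\}_{i=1}^n\subset\mathbb R^d\times\{\pm1\}$ be a dataset, and let $c\sim\mathcal N(\mathbf 1,\kappa^2I_d)$. The *masked loss* of a function $f$ is

$$\mathcal R(f)=\frac1n\sum_{i=1}^n\mathbb E_c\big(f(x_i\odot c)-y_i\big)^2 .$$

This is $2/n$ times the expected surrogate loss of Kolomvaki et al. The zero function has $\mathcal R=1$.

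Our lower bounds hold for the class $\mathcal F_m$ of all functions

$$f(z)=\sum_{r=1}^m\sigma_r(w_r^\top z),$$

where each $\sigma_r$ is measurable and grows at most exponentially. Neither the weights nor the growth constants are bounded, and biases are absorbed in the $\sigma_r$. The class is closed under affine changes of the input and under convolution with a Gaussian.

Our upper bounds use only ReLU networks *without biases*. Two-layer and three-layer networks have one and two hidden layers, respectively. After rescaling, our two-layer networks have exactly the form $m^{-1/2}\sum_ra_r(w_r^\top z)_+$, with $a_r\in\{\pm1\}$, used by Kolomvaki et al.

We consider inputs that are small relative perturbations of a common template.

**Assumption 3.1.** The inputs are $x_i=x_0\odot(\mathbf 1+v_i)$, where $x_0$ has no zero coordinate and

$$\|v_i\|_2^2\le2\beta\kappa^2\log n,\qquad\|v_i\|_\infty\le\epsilon .$$

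The labels are independent uniform signs, independent of the inputs.

**Definition 3.2.** The *random cluster with separation $\beta$* is the special case $v_i=\epsilon u_i$, where the $u_i$ are independent and uniform on $\{\pm1\}^d$ and $\epsilon=\kappa\sqrt{2\beta\log n/d}$.

For the random cluster we fix $\kappa$ and $\beta$, and let $n\to\infty$ with any $d\ge(\log n)^6$. If $\|x_0\|_2\le1/2$, then with high probability the inputs lie in the unit ball and no two are parallel. They therefore satisfy the data assumption of Kolomvaki et al.

We write $\gamma=\mathcal N(0,I_d)$, $\|f\|_\mu$ for the $L^2(\mu)$ norm, and $\|B\|$ for the operator norm.

## 4 Expectation of a Two-Layer Network under a Change of Covariance

For $f\in L^2(\gamma)$, define the Hermite tensors $T_j=\nabla_x^j\,\mathbb E_{g\sim\gamma}f(x+g)\big|_{x=0}$. Parseval's identity reads $\sum_j\|T_j\|_F^2/j!=\|f\|_\gamma^2$.

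For a symmetric matrix $B$, let $T_{j+2l}[B^{\otimes l}]$ be the order-$j$ tensor obtained by contracting $l$ pairs of indices with $B$. With $\operatorname{Sym}$ denoting symmetrization over all indices, put

$$N_l=\frac{\sqrt{(2l)!}}{2^l\,l!}\,\big\|\operatorname{Sym}(B^{\otimes l})\big\|_F .$$

**Lemma 4.1.** *For $f\in\mathcal F_m$, symmetric $B$, integers $j,l\ge0$ and $\tau\in(0,1)$,*

$$\frac{\|T_{j+2l}[B^{\otimes l}]\|_F}{2^l\,l!\,\sqrt{j!}}\le\min\big\{N_l,\ \sqrt m\,\|B\|^l\big\}\,(1-\tau)^{-j/2}\,\tau^{-l}\,\|f\|_\gamma .$$

The first term of the minimum is valid for every function. The second uses the width. It is much smaller when $l$ is large and $B$ has many small eigenvalues.

**Theorem 4.2.** *Let $0<s\le\frac12$, $0<\delta\le s^2/4$ and $\Lambda\ge0$, and let $k\ge1$ be an integer. Put $M=e^{s^2\Lambda/2}(2/s^2)^k$. Let $\Sigma=I+B$, where $B$ is symmetric, $\|B\|\le\delta$ and $\|B\|_F^2\le\Lambda$.*

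*There is a polynomial $q$, depending only on $B$ and $k$, with $\|q\|_{L^4(\gamma)}\le M$, such that every $f\in\mathcal F_m$ with $m\le\delta^{-k}$ satisfies*

$$\big|\mathbb E_{\mathcal N(0,\Sigma)}f-\mathbb E_\gamma[fq]\big|\le\delta^{k/2}\|f\|_\gamma, \tag{1}$$

$$\big\|f*\mathcal N(0,s\Sigma)\big\|_{\mathcal N(0,(1-s)\Sigma)}\le3s^{-1/2}M\,\|f\|_\gamma . \tag{2}$$

**Remark 4.3.** For an arbitrary function, this change of measure can cost a factor $e^{\Omega(\Lambda)}$. The factor $M$ is much smaller when $s$ and $k/\Lambda$ are suitably small. Inequality (2) lets us avoid any bound on the weights, because it transfers control of the second moment from one covariance to another.

*Proof sketch.* We expand the expectation and its derivatives in powers of $B$. Terms of order at most $k$ are bounded through $N_l$, and the remaining terms through the width. The full proof is in Appendix A.

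## 5 Width Requirement of Training with Gaussian Masks

We first state a lower bound that holds for every cluster of inputs.

**Theorem 5.1.** *For every $\kappa>0$ and $\beta\in(0,1)$, there are $c_0,\epsilon_0>0$ and $n_0$ with the following property. Suppose Assumption 3.1 holds with $\epsilon\le\epsilon_0$ and $n\ge n_0$. With probability at least $1-n^{-c_0}$ over the labels, every $f\in\mathcal F_m$ with $m\le\epsilon^{-c_0\log n}$ satisfies*

$$\Big(\frac1n\sum_iy_i\,\mathbb E_cf(x_i\odot c)\Big)^2\le n^{-c_0}\cdot\frac1n\sum_i\mathbb E_cf(x_i\odot c)^2 . \tag{3}$$

*In particular, $\mathcal R(f)\ge1-n^{-c_0}$.*

*Proof sketch.* Theorem 4.2 replaces the $n$ clouds by clouds with the same means and a common covariance, at the cost of a small power of $n$. For $\beta<1$, the means alone identify the example only with polynomially small probability. The random labels then cancel. See Appendix B.1.

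**Sharp Thresholds for the Random Cluster.** The Fisher information of $\mathcal N(1+v,\kappa^2(1+v)^2)$ at $v=0$ is $\kappa^{-2}+2$. The mean contributes $\kappa^{-2}$ and the variance contributes $2$. Theorem 5.1 says that polynomially wide two-layer networks are confined to the threshold set by the first part. The next theorem shows that three layers reach the threshold set by the sum.

**Theorem 5.2.** *Fix $\kappa,\beta>0$. There are constants $c_1,C_1>0$ such that the following hold for the random cluster with probability $1-o(1)$.*

1. *If $\beta<1/(1+2\kappa^2)$, every measurable $f$ has $\mathcal R(f)\ge1-n^{-c_1}$.*
2. *If $\beta<1$, every $f\in\mathcal F_m$ with $m\le d^{c_1\log n}$ has $\mathcal R(f)\ge1-n^{-c_1}$.*
3. *If $\beta>1/(1+2\kappa^2)$, some three-layer ReLU network with at most $C_1d+2n$ neurons has $\mathcal R=o(1)$. So does some two-layer ReLU network of width at most $d^{C_1\log n}$.*
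4. *If $\beta>1$, some two-layer ReLU network of width $2n$ has $\mathcal R=o(1)$.*

In short, every $\kappa>0$ has a nonempty window $1/(1+2\kappa^2)<\beta<1$ in which two layers need width $d^{\Theta(\log n)}$. This exceeds every polynomial in $n$ and $d$. For $d=n$, the comparison is between $n^{\Theta(\log n)}$ neurons and $O(n)$ neurons.

*Proof sketch.* Part 1 is a strong converse, and part 2 follows from Theorem 5.1. For the upper bounds, we apply a scalar function $\varphi$ to each normalized coordinate, correlate the result with each $u_i$, and threshold. A linear $\varphi$ works for $\beta>1$ and needs no layer of its own. Below that value we use a nonlinear $\varphi$. We then either spend a layer on it, or replace the threshold by a polynomial of degree $O(\log n)$ and expand. See Appendix B.2.

The window is caused by the multiplicative form of the noise.

**Proposition 5.3.** *For the random cluster, the following hold with probability $1-o(1)$.*

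1. *For every $\beta>0$, a two-layer ReLU network of width $2n$ interpolates the unmasked data.*
2. *Replace $x_i\odot c$ by $x_i+\kappa\,x_0\odot\zeta$, with $\zeta\sim\gamma$. Then the conclusion of Theorem 5.2(1) holds for all $\beta<1$, and that of Theorem 5.2(4) holds for all $\beta>1$.*

**Remark 5.4.** Averaging over masks at prediction time does not avoid the lower bound. For the smoothed network $\bar f(x)=\mathbb E_cf(x\odot c)$, inequality (3) gives

$$\frac1n\sum_i\big(\bar f(x_i)-y_i\big)^2\ge1-2n^{-c_0/2}\big(1+\sqrt{\mathcal R(f)}\big).$$

So $\bar f$ can fit the labels only if the masked loss of $f$ is polynomially large.

**Strong Masks.** When $\kappa$ grows with $n$, almost all of the information is in the variances, and the separation becomes exponential.

**Theorem 5.5.** *Let $n\ge2$, let $d$ be even, and let $\kappa^2\ge d/n$. Define*

$$x(t)=d^{-1/2}\big(\sqrt{1+t}\,\mathbf 1_{d/2},\ \sqrt{1-t}\,\mathbf 1_{d/2}\big),\qquad t_i=\frac{i-1}{20n},\qquad x_i=x(t_i),\qquad y_i=(-1)^i .$$

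*Every $f\in\mathcal F_m$ with $\mathcal R(f)\le1/4$ has $m\ge3^n/(2304\,n)$. Some three-layer ReLU network with $2d+n+1$ neurons has $\mathcal R\le Cn^2/d$, where $C$ is an absolute constant.*

*Proof sketch.* By Lemma 4.1, the function $t\mapsto\bar f(x(t))$ extends to a fixed complex disk, where it is bounded in terms of $\sqrt m$. Fitting the labels forces it to have about $n/2$ zeros near the center. See Appendix B.4.

## 6 Conclusion

Gaussian input masking can turn a dataset that $2n$ neurons interpolate into one on which every polynomially wide two-layer network is no better, asymptotically, than the zero function. This happens at every fixed noise level, although the masked inputs still determine the labels with high probability. The residual masked loss can therefore be due entirely to the architecture, and one more layer removes it.

**Limitations and Future Work.** Our results concern the masked objective and mask-averaged predictions. They do not give a lower bound on the loss at the $n$ unmasked points. The upper bounds are constructions, and we do not prove that gradient descent finds them. We also leave open the exact constant in the exponent of $d^{\Theta(\log n)}$, the behavior at the two thresholds, and whether some dataset needs more than quasi-polynomial width at fixed $\kappa$.

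## A Proofs in Section 4

Appendix C states the standard facts (F1)–(F4) used in the proofs.

### A.1 Proof of Lemma 4.1

The Gaussian average of the $r$-th neuron is a smooth function of $w_r^\top x$. Hence $T_{j+2l}=\sum_{r=1}^mb_rw_r^{\otimes(j+2l)}$ for some scalars $b_r$.

Fix the first $j$ indices, and view the remaining slice as a $d^l\times d^l$ matrix $A$. It is a linear combination of the matrices $w_r^{\otimes l}(w_r^{\otimes l})^\top$, so it has rank at most $m$. Its contraction is $\operatorname{tr}(AB^{\otimes l})$, where the Kronecker power has operator norm $\|B\|^l$. Passing through the nuclear norm,

$$|\operatorname{tr}(AB^{\otimes l})|\le\|A\|_*\|B\|^l\le\sqrt m\,\|B\|^l\,\|A\|_F .$$

The slice is a symmetric tensor, so Cauchy–Schwarz also gives the bound $\|\operatorname{Sym}(B^{\otimes l})\|_F\|A\|_F$. We sum the squares over all slices and use $\sqrt{(2l)!}\le2^ll!$ to obtain

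$$\frac{\|T_{j+2l}[B^{\otimes l}]\|_F}{2^l\,l!}\le\min\{N_l,\sqrt m\|B\|^l\}\,\frac{\|T_{j+2l}\|_F}{\sqrt{(2l)!}} .$$

By Parseval's identity, $\|T_{j+2l}\|_F^2\le j!\,(2l)!\binom{j+2l}{j}\|f\|_\gamma^2$. The lemma follows from $\binom{j+2l}{j}(1-\tau)^j\tau^{2l}\le1$. ∎

### A.2 Expansion in the Covariance

For $f\in L^2(\gamma)$ and $\|B\|<1$, let $U_j(B)=\nabla_x^j\,\mathbb E_{\mathcal N(x,I+B)}f\big|_{x=0}$. Then

$$U_j(B)=\sum_{l\ge0}\frac{T_{j+2l}[B^{\otimes l}]}{2^l\,l!} . \tag{4}$$

For polynomial $f$, this is the heat equation: changing the covariance by $B$ applies the operator $\exp(\frac12\sum_{a,b}B_{ab}\partial_a\partial_b)$.

For general $f$, let $L_B$ be the density of $\mathcal N(0,I+B)$ with respect to $\gamma$. Each entry of $U_j(B)$ equals $\mathbb E_\gamma[fPL_B]$ for some polynomial $P$, and $PL_B\in L^2(\gamma)$ because $\|B\|<1$. So $U_j(B)$ is continuous in $f$. Applying (4) to the partial sums of the Hermite expansion of $f$ and passing to the limit proves it in general.

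### A.3 Proof of Theorem 4.2

Let $h_l$ be the polynomial representing the functional $f\mapsto T_{2l}[B^{\otimes l}]/(2^ll!)$ on $L^2(\gamma)$. It is a combination of Hermite polynomials of degree exactly $2l$, and $\|h_l\|_\gamma=N_l$.

By (4) with $j=0$, we have $L_{sB}=\sum_ls^lh_l$. A Gaussian integral then gives

$$\sum_ls^{2l}N_l^2=\|L_{sB}\|_\gamma^2=\det(I-s^2B^2)^{-1/2}\le e^{s^2\Lambda}.$$

Hence $N_l\le s^{-l}e^{s^2\Lambda/2}$. Define $q=\sum_{l\le k}h_l$. By hypercontractivity (F1) and $6\le3/s\le\frac34\cdot2/s^2$,

$$\|q\|_{L^4(\gamma)}\le\sum_{l\le k}3^lN_l\le\tfrac65\,e^{s^2\Lambda/2}(3/s)^k\le M .$$

*Proof of (1).* Lemma 4.1 with $j=0$ and $\tau\to1$ gives $|\mathbb E_\gamma[fh_l]|\le\delta^{l-k/2}\|f\|_\gamma$. Summing over $l>k$ proves (1).

*Proof of (2).* Take $\tau=s/2$. By (4) and Lemma 4.1,

$$\frac{\|U_j(B)\|_F}{\sqrt{j!}}\le(1-s/2)^{-j/2}\,W\,\|f\|_\gamma,\qquad W=\sum_{l\le k}N_l\Big(\frac2s\Big)^l+\sum_{l>k}\delta^{-k/2}\Big(\frac{2\delta}s\Big)^l .$$

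The first sum is at most $\frac87M$, since $2/s^2\ge8$. The second is at most $\frac13$, since $2\delta/s\le\sqrt\delta\le\frac14$. So $W\le\frac32M$.

Let $\tilde f=f*\mathcal N(0,s\Sigma)$ and $Q=((1-s)\Sigma)^{1/2}$. The Hermite tensors of $g\mapsto\tilde f(Qg)$ are $Q^{\otimes j}U_j(B)$. Also $\|Q\|^2\le(1-s)(1+\delta)\le1-3s/4$. Parseval's identity yields

$$\|\tilde f\|^2_{\mathcal N(0,(1-s)\Sigma)}\le W^2\|f\|_\gamma^2\sum_{j\ge0}\Big(\frac{1-3s/4}{1-s/2}\Big)^j\le\frac{9M^2}{s}\|f\|_\gamma^2 .\qquad∎$$

## B Proofs in Section 5

Dividing the input coordinatewise by $x_0$ commutes with masking and preserves all of our network classes. Under Assumption 3.1 we may therefore take $x_0=\mathbf 1$. In the coordinates $g=(z-\mathbf 1)/\kappa$, the masked input $z=x_i\odot c$ has law

$$\mu_i=\mathcal N(\xi_i,S_i^2),\qquad\xi_i=v_i/\kappa,\qquad S_i=\operatorname{diag}(\mathbf 1+v_i).$$

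Let $\mu=\frac1n\sum_i\mu_i$.

### B.1 Proof of Theorem 5.1

We condition on the inputs and regard $f$ as a function of $g$.

**Parameters.** Let $b=(1+\beta)/2$ and $a=(1-\sqrt b)^2$. Choose $s\in(0,\frac12]$ so that $\beta/(1-s)\le b$ and $100s^2\beta\kappa^2\le a/16$. Set

$$\Lambda=50\beta\kappa^2\log n,\qquad\delta=5\epsilon,\qquad k=\lfloor c_2\log n\rfloor,\qquad c_2=\frac a{64\log(2/s^2)} .$$

The quantity $M$ of Theorem 4.2 then satisfies $M^4\le n^{a/8}$.

For large $n$ we have $k\ge\frac12c_2\log n\ge1$. We can thus fix $\epsilon_0$ so that $\epsilon\le\epsilon_0$ implies $\delta\le s^2/4$ and $\delta^k\le n^{-a/2}$. In particular $\epsilon\le1/80$.

The diagonal matrices $S_i^{-2}-I$ and $(S_i^2-I)/(1-s)$ have $j$-th entry at most $5|v_{ij}|$ in absolute value. Both are therefore admissible choices of $B$ in Theorem 4.2.

Let $f\in\mathcal F_m$ with $m\le\delta^{-k}$, and define

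$$\tilde f=f*\mathcal N(0,sI)\in\mathcal F_m,\qquad\nu_i=\mathcal N(\xi_i,(1-s)I),\qquad\nu=\frac1n\sum_i\nu_i .$$

**Step 1: transferring the norm.** Apply (2) to $g\mapsto f(\xi_i+S_ig)$ with $\Sigma=S_i^{-2}$. This gives $\|\tilde f\|_{\nu_i}\le3s^{-1/2}M\|f\|_{\mu_i}$. Averaging the squares over $i$,

$$\|\tilde f\|_\nu\le3s^{-1/2}M\,\|f\|_\mu . \tag{5}$$

**Step 2: transferring the mean.** The expectation $\mathbb E_{\mu_i}f$ equals the mean of $\tilde f$ under $\mathcal N(\xi_i,S_i^2-sI)$. Apply (1) to $g\mapsto\tilde f(\xi_i+\sqrt{1-s}\,g)$ with $B=(S_i^2-I)/(1-s)$. We obtain polynomials $q_i$, which depend on neither $f$ nor the labels, such that

$$\mathbb E_{\nu_i}q_i^4\le M^4,\qquad\big|\mathbb E_{\mu_i}f-\mathbb E_{\nu_i}[\tilde fq_i]\big|\le\delta^{k/2}\|\tilde f\|_{\nu_i}.$$

Let $\pi_i=\frac1n\,d\nu_i/d\nu$, so that $\sum_i\pi_i=1$, and put $H=\sum_iy_i\pi_iq_i$. Then $\frac1n\sum_iy_i\mathbb E_{\nu_i}[\tilde fq_i]=\mathbb E_\nu[\tilde fH]$. By Cauchy–Schwarz and (5),

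$$\Big|\frac1n\sum_iy_i\mathbb E_{\mu_i}f\Big|\le Z\|f\|_\mu,\qquad Z=3s^{-1/2}M\big(\|H\|_\nu+\delta^{k/2}\big). \tag{6}$$

The random variable $Z$ does not depend on $f$.

**Step 3: averaging over the labels.** Let $\nu_0=\mathcal N(0,(1-s)I)$. For $p>1$,

$$\log\mathbb E_{\nu_0}\Big(\frac{d\nu_i}{d\nu_0}\Big)^p=\frac{p(p-1)\|\xi_i\|_2^2}{2(1-s)}\le p(p-1)\,b\log n .$$

Lemma C.1 gives $\mathbb E_\nu\max_i\pi_i\le n^{-a}$. Since the labels are independent signs,

$$\mathbb E_y\|H\|_\nu^2=\mathbb E_\nu\sum_i\pi_i^2q_i^2\le\Big(\mathbb E_\nu\sum_i\pi_i^3\Big)^{1/2}\Big(\mathbb E_\nu\sum_i\pi_iq_i^4\Big)^{1/2}\le n^{-a/2}M^2 .$$

Consequently $\mathbb E_yZ^2\le36s^{-1}M^4n^{-a/2}\le n^{-a/4}$ for large $n$. By Markov's inequality, $Z^2\le n^{-a/8}$ with probability at least $1-n^{-a/8}$.

Finally, $\delta^{-k}\ge\epsilon^{-k/2}\ge\epsilon^{-(c_2/4)\log n}$. So (6) proves (3) with $c_0=\min\{a/8,c_2/4\}$. It also gives

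$$\mathcal R(f)\ge1-2Z\|f\|_\mu+\|f\|_\mu^2\ge1-Z^2 .\qquad∎$$

### B.2 Proof of Theorem 5.2

#### B.2.1 Lower Bounds

*Part 1.* Let $L$ be the density of $\mathcal N(v/\kappa,(1+v)^2)$ with respect to $\mathcal N(0,1)$. Fix $p>1$ and put $w=p+(1-p)(1+v)^2$. For small $|v|$, a Gaussian integral gives

$$\mathbb EL^p=(1+v)^{1-p}\,w^{-1/2}\exp\Big(\frac{p(p-1)v^2}{2\kappa^2w}\Big)=\exp\Big(\frac{p(p-1)}2(\kappa^{-2}+2)v^2+O(|v|^3)\Big).$$

We multiply over the $d$ coordinates, each with $|v|=\epsilon\to0$, and obtain

$$\log\mathbb E_\gamma\Big(\frac{d\mu_i}{d\gamma}\Big)^p=p(p-1)\big(\beta(1+2\kappa^2)+o(1)\big)\log n .$$

Lemma C.1 therefore applies to the measures $\mu_i$ with any fixed $b\in(\beta(1+2\kappa^2),1)$.

Now put $\pi_i=\frac1n\,d\mu_i/d\mu$. The minimizer of $\mathcal R$ is $f^\star=\sum_iy_i\pi_i$, and $\mathcal R(f^\star)=1-\|f^\star\|_\mu^2$. Moreover,

$$\mathbb E_y\|f^\star\|_\mu^2=\mathbb E_\mu\sum_i\pi_i^2\le\mathbb E_\mu\max_i\pi_i\le n^{-(1-\sqrt b)^2}.$$

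Markov's inequality completes the proof.

*Part 2.* Since $\log n\le d^{1/6}$, we have $\epsilon\le d^{-1/3}$ for large $n$. The claim follows from Theorem 5.1.

#### B.2.2 Scores

Let $\varphi:\mathbb R\to\mathbb R$ be a fixed function such that, for $\zeta\sim\mathcal N(0,1)$,

$$|\varphi(t)-\varphi(t')|\le C(1+|t|+|t'|)\,|t-t'|,\qquad\mathbb E\varphi(\zeta)^2=1 .$$

Define its signal strength by

$$\theta=\sqrt\beta\;\mathbb E\big[\varphi(\zeta)\big(\zeta+\kappa(\zeta^2-1)\big)\big].$$

The linear form $\bar z=\frac1d\sum_jz_j$ will stand in for a bias. For $\bar z>0$, define the normalized input and the scores

$$g'=\frac{z/\bar z-\mathbf 1}{\kappa},\qquad X_i(z)=\frac1{\sqrt{2d\log n}}\sum_{j=1}^du_{ij}\,\varphi(g'_j).$$

From here on, probabilities are over both the data and the mask. Constants may depend on $\kappa$, $\beta$, $\varphi$ and the parameter $\eta$ below.

**Lemma B.1.** *Let $z=x_1\odot c$ and fix $\eta>0$. For large $n$ there is an event $G$, determined by $z$, with the following properties.*

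*(a) $\Pr(G^c)\le e^{-\Omega(d^{1/5})}$. On $G$ we have $|\bar z-1|\le\kappa d^{-1/4}$ and $\|g'\|_\infty\le2d^{1/10}$.*

*(b) $\|(X_1-\theta)\mathbb 1_G\|_{L^p}\le C\sqrt{p/\log n}+o(1)$, uniformly for $2\le p\le d$.*

*(c) $\Pr(G,\ |X_2|>t)\le2n^{-t^2/(1+\eta)}$ for all $t>0$.*

*Proof.* Write $c=\mathbf 1+\kappa(\zeta_1,\dots,\zeta_d)$. The coordinates of $g=(z-\mathbf 1)/\kappa$ are

$$g_j=\zeta_j+\epsilon u_{1j}(\kappa^{-1}+\zeta_j).$$

They are i.i.d., centered and uniformly sub-Gaussian, and $\mathbb E\varphi(g_j)^2\to1$. Let $\bar g$ be their average, so that $\bar z=1+\kappa\bar g$. Define

$$G=\Big\{\|g\|_\infty\le d^{1/10},\quad|\bar g|\le d^{-1/4},\quad\frac1d\sum_j\varphi(g_j)^2\le1+\frac\eta2\Big\}.$$

(a) Sub-Gaussian tail bounds control the first two conditions. For the third, apply Hoeffding's inequality to the variables $\varphi(g_j)^2\mathbb 1\{|g_j|\le d^{1/10}\}$, which lie in $[0,Cd^{2/5}]$. This gives the bound on $\Pr(G^c)$. The bound on $g'$ follows from

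$$g'_j-g_j=-\bar g\,(1+\kappa g_j)/\bar z .$$

This identity also shows that, on $G$,

$$|\varphi(g'_j)-\varphi(g_j)|\le C|\bar g|(1+g_j^2)=O(d^{-1/20}). \tag{7}$$

(b) Let $X^0=(2d\log n)^{-1/2}\sum_ju_{1j}\varphi(g_j)$. Dominated convergence and Gaussian integration by parts give

$$\epsilon^{-1}\mathbb E[u_{1j}\varphi(g_j)]\longrightarrow\mathbb E[\varphi'(\zeta)(\kappa^{-1}+\zeta)]=\mathbb E[\varphi(\zeta)(\zeta/\kappa+\zeta^2-1)].$$

Hence $\mathbb EX^0\to\theta$. The summands of $X^0$ are independent and sub-exponential, so (F2) gives $\|X^0-\mathbb EX^0\|_{L^p}\le C\sqrt{p/\log n}$. By (7),

$$|X_1-X^0|\,\mathbb 1_G\le\frac C{\sqrt{\log n}}\cdot|\sqrt d\,\bar g|\cdot\frac1d\sum_j(1+g_j^2).$$

By (F2), the last two factors have $L^{2p}$ norms $O(\sqrt p)$ and $O(1)$. Cauchy–Schwarz completes the proof of (b).

(c) By (7), we have $\frac1d\sum_j\varphi(g'_j)^2\le1+\eta$ on $G$. The vector $u_2$ is independent of $z$, so the claim is Hoeffding's inequality conditional on $z$. ∎

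**Lemma B.2.** *Let $\rho=\rho_n:\mathbb R\to\mathbb R$ be deterministic, and suppose that in the setting of Lemma B.1*

$$\mathbb E\big[\mathbb 1_G(\rho(X_1)-1)^2\big]+n\,\mathbb E\big[\mathbb 1_G\,\rho(X_2)^2\big]\to0 . \tag{8}$$

*Let $f$ be a data-dependent function with $|f(z)|\le d^{O(\log n)}\|z\|_2$ for all $z$. Suppose that*

$$\Big|f(z)-\bar z\sum_iy_i\,\rho(X_i(z))\Big|\le\frac1n\qquad\text{whenever }|\bar z-1|\le\tfrac12\text{ and }\|g'\|_\infty\le2d^{1/10}.$$

*Then $\mathbb E\,\mathcal R(f)\to0$, and so $\mathcal R(f)=o(1)$ with probability $1-o(1)$.*

*Proof.* We bound the loss on the first example; the same bound applies to every other example. The labels are independent of $z$ and of the scores, so

$$\mathbb E_y\Big(\bar z\sum_iy_i\rho(X_i)-y_1\Big)^2=(\bar z\rho(X_1)-1)^2+\bar z^2\sum_{i\ge2}\rho(X_i)^2 .$$

By (8) and Lemma B.1(a), the contribution of $G$ tends to zero. By Cauchy–Schwarz, the contribution of $G^c$ is at most $d^{O(\log n)}e^{-\Omega(d^{1/5})}$. This tends to zero because $\log n\le d^{1/6}$. ∎

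In each construction below we have $\theta>1$. Fix $1<\theta_1<\theta_2<\theta$ and take $\eta=\theta_1-1$. Lemma B.1 gives

$$X_1\mathbb 1_G\to\theta\ \text{ in probability},\qquad n\Pr(G,\ |X_2|>\theta_1)\le2n^{1-\theta_1}\to0 . \tag{9}$$

In particular, (8) holds for the ramp

$$\rho(t)=\frac{(t-\theta_1)_+-(t-\theta_2)_+}{\theta_2-\theta_1}.$$

For this choice of $\rho$ and for $\bar z>0$,

$$\bar z\sum_iy_i\rho(X_i)=\sum_iy_i\,\frac{(\bar zX_i-\theta_1\bar z)_+-(\bar zX_i-\theta_2\bar z)_+}{\theta_2-\theta_1}. \tag{10}$$

#### B.2.3 Two Layers for $\beta>1$

Take $\varphi(t)=t$, so that $\theta=\sqrt\beta>1$. Then $\bar zX_i$ is linear in $z$. The right side of (10) is therefore a two-layer ReLU network of width $2n$ with bounded weights. Lemma B.2 proves part 4.

#### B.2.4 Three Layers for $\beta(1+2\kappa^2)>1$

The function

$$\varphi_*(t)=\frac{t+\kappa(t^2-1)}{\sqrt{1+2\kappa^2}}$$

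has $\theta=\sqrt{\beta(1+2\kappa^2)}>1$. Finite sums $\sum_{h=1}^Na_h(t-b_h)_+$ are dense in $L^2(\mathcal N(0,1))$. Hence some normalized $\varphi$ of this form also has $\theta>1$, with $N$ depending only on $\kappa$ and $\beta$.

Let the first hidden layer consist of $(\bar z)_+$ and the $Nd$ neurons

$$\big((z_j-\bar z)/\kappa-b_h\bar z\big)_+ .$$

For $\bar z>0$ these equal $\bar z\,(g'_j-b_h)_+$. So $\bar z$ and each $\bar zX_i$ are linear in the outputs of this layer. A second hidden layer of $2n$ neurons computes (10). All weights are bounded, so Lemma B.2 proves the first claim of part 3.

#### B.2.5 Two Layers for $\beta(1+2\kappa^2)>1$

Take $\varphi=\varphi_*$.

**A polynomial threshold.** Let $K\ge\theta+1$ be a constant, chosen below. We shift and rescale the polynomial in (F3). This gives a polynomial $\rho$ of degree at most $D=\lceil C_0K\log n\rceil$, with $C_0\ge1$ independent of $K$, such that

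$$0\le\rho\le1\ \text{on }[-K,K],\qquad\rho\le\tfrac1n\ \text{on }[-K,\theta_1],\qquad\rho\ge1-\tfrac1n\ \text{on }[\theta_2,K].$$

By (F4), we have $|\rho(t)|\le(2|t|/K)^D$ for $|t|>K$.

Lemma B.1(b) and (c) give $\|X_i\mathbb 1_G\|_{L^p}\le C\sqrt{p/\log n}$ for $i=1,2$ and $\log n\le p\le d$. Taking $p=2D$,

$$\mathbb E\big[\mathbb 1_G\,\mathbb 1\{|X_i|>K\}\,\rho(X_i)^2\big]\le\big(C'/\sqrt K\big)^{2D},$$

where $C'$ is independent of $K$. Choose $K\ge(eC')^2$, so that this bound is at most $n^{-2}$. Together with (9), it proves (8).

**Conversion to ReLU neurons.** The function $P=\sum_iy_i\rho(X_i)$ is a polynomial in $g'$ of degree at most $2D$. It therefore has $d^{O(\log n)}$ monomials. By (F4), the absolute values of its coefficients sum to at most $n\,e^{O(D)}(C\sqrt d)^D=d^{O(\log n)}$.

To each monomial of degree $\ell\ge1$, apply the polarization identity

$$\omega_1\cdots\omega_\ell=\frac1{2^\ell\,\ell!}\sum_{\chi\in\{\pm1\}^\ell}\chi_1\cdots\chi_\ell\,\Big(\sum_{h=1}^\ell\chi_h\omega_h\Big)^\ell .$$

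This writes $P$ as a constant plus a combination of $d^{O(\log n)}$ powers $(w^\top g')^\ell$, with $\ell\le2D$ and $\|w\|_1\le2D$. The absolute values of the coefficients again sum to $d^{O(\log n)}$.

If $\|g'\|_\infty\le2d^{1/10}$, then $|w^\top g'|\le d$. Replace each power $t^\ell$ by its piecewise linear interpolant on $[-d,d]$ with mesh $d^{-C''\log n}$. For a large constant $C''$, the total error is at most $1/(2n)$.

The result is a constant plus a combination of $d^{O(\log n)}$ terms $(w^\top g'-b)_+$. We multiply it by $\bar z$ and use, for $\bar z>0$,

$$\bar z\,(w^\top g'-b)_+=\big(w^\top(z-\bar z\mathbf 1)/\kappa-b\bar z\big)_+,\qquad\bar z=(\bar z)_+ .$$

We obtain a two-layer ReLU network without biases whose width and weights are at most $d^{O(\log n)}$. It satisfies the hypotheses of Lemma B.2, which proves the second claim of part 3. ∎

### B.3 Proof of Proposition 5.3

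For part 1, take $\varphi(t)=t$ and let $\bar u_i$ be the average coordinate of $u_i$. At the unmasked inputs,

$$X_{i'}(x_i)=\frac{\sqrt\beta}{1+\epsilon\bar u_i}\Big(\frac{u_i^\top u_{i'}}d-\bar u_i\bar u_{i'}\Big).$$

By Hoeffding's inequality and a union bound, with probability $1-o(1)$ this equals $\sqrt\beta\,\mathbb 1\{i=i'\}+o(1)$, uniformly over all pairs. Use the network (10) with thresholds $\sqrt\beta/3$ and $2\sqrt\beta/3$, and with $y_i$ replaced by $y_i/(1+\epsilon\bar u_i)$. It interpolates the data.

For part 2, the clouds are $\mu_i=\mathcal N(\xi_i,I)$, so $\log\mathbb E_\gamma(d\mu_i/d\gamma)^p=p(p-1)\beta\log n$. The proof of Theorem 5.2(1) therefore applies for all $\beta<1$.

For $\beta>1$, take $\varphi(t)=t$. The proof of Lemma B.1 applies with $g_j=\zeta_j+\epsilon u_{1j}/\kappa$, and now $\mathbb EX^0=\sqrt\beta$ exactly. The construction of Section B.2.3 is unchanged. ∎

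### B.4 Proof of Theorem 5.5

**Lower bound.** Use the coordinates $g=(\sqrt d\,z-\mathbf 1)/\kappa$. Then $x(t)\odot c$ has law $\mathcal N(\xi(t),I+tJ)$, where

$$J=\operatorname{diag}(I_{d/2},-I_{d/2}),\qquad\xi(t)=\big(\sqrt d\,x(t)-\mathbf 1\big)/\kappa .$$

The first cloud is $\gamma$. So $\mathcal R(f)\le\frac14$ implies $\|f\|_\gamma\le1+\sqrt n/2\le2\sqrt n$.

Let $F(t)=\mathbb E_cf(x(t)\odot c)$. A Gaussian average of $f$ is an entire function of the mean. Expanding in the mean and using (4),

$$F(t)=\sum_{j,l\ge0}\frac{t^l}{j!\,2^l\,l!}\big\langle T_{j+2l}[J^{\otimes l}],\ \xi(t)^{\otimes j}\big\rangle .$$

For complex $|t|\le\frac14$ we have $|\sqrt{1\pm t}-1|\le|t|$, and hence $\|\xi(t)\|_2^2\le d/(16\kappa^2)\le n/16$. We extend the pairing bilinearly and apply Lemma 4.1 with $\tau=\frac12$. The series then converges uniformly on this disk and defines a holomorphic extension of $F$, with

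$$|F(t)|\le\sqrt m\,\|f\|_\gamma\sum_l(2|t|)^l\sum_j\frac{(\sqrt2\,\|\xi(t)\|_2)^j}{\sqrt{j!}}\le6\sqrt{mn}\;e^{n/8}.$$

Here we used $\sum_j\alpha^j/\sqrt{j!}\le\sqrt2\,e^{\alpha^2}$, which follows from Cauchy–Schwarz.

By Jensen's inequality, $\sum_i(F(t_i)-y_i)^2\le n/4$. So some index $i_0$ has $|F(t_{i_0})|\ge\frac12$, and at most $n/4$ indices have $y_iF(t_i)\le0$. Each of the latter is an endpoint of at most two of the $n-1$ intervals $(t_i,t_{i+1})$. On every other interval $F$ changes sign. Thus $F$ has distinct zeros $\omega_1,\dots,\omega_N\in[0,\frac1{20}]$ with $N\ge n/2-1$.

Apply the maximum principle to $F(t)/\prod_h(t-\omega_h)$ on $|t|\le\frac14$. This gives

$$\frac12\le6\sqrt{mn}\;e^{n/8}\Big(\frac{1/20}{1/4-1/20}\Big)^N\le24\sqrt{mn}\;e^{n/8}\,2^{-n}.$$

Since $4e^{-1/4}>3$, we conclude that $m\ge3^n/(2304\,n)$.

**Upper bound.** The first hidden layer consists of the $2d$ neurons $(\pm z_j)_+$. From them we form

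$$A=\frac2{\sqrt d\;\mathbb E|c_1|}\sum_{j\le d/2}|z_j|,\qquad A'=\frac2{\sqrt d\;\mathbb E|c_1|}\sum_{j>d/2}|z_j|,$$

where $c_1$ here denotes the first coordinate of the mask. On the $i$-th cloud, $(A,A')$ has mean $(\sqrt{1+t_i},\sqrt{1-t_i})$. Both variances are $O(1/d)$ uniformly in $\kappa$, because $\operatorname{Var}|c_1|\le\kappa^2$ and $\mathbb E|c_1|\ge\kappa\sqrt{2/\pi}$.

The ratios $\lambda_i=\sqrt{(1+t_i)/(1-t_i)}$ lie in $[1,2]$ and are at least $1/(20n)$ apart. Let $\psi(\lambda)=b_0+\sum_ib_i(\lambda-\lambda_i)_+$ be the piecewise linear function that satisfies $\psi(\lambda_i)=y_i/\sqrt{1-t_i}$ and is constant on each side of $[\lambda_1,\lambda_n]$. A second hidden layer of $n+1$ neurons computes

$$f=b_0(A')_++\sum_ib_i(A-\lambda_iA')_+=A'\,\psi(A/A').$$

As a function of $(A,A')$, this equals $y_i$ at the $i$-th mean. Its gradient is $(\psi'(\lambda),\ \psi(\lambda)-\lambda\psi'(\lambda))$ with $\lambda=A/A'$, which is $O(n)$ on the positive quadrant. Hence $\mathcal R(f)=O(n^2/d)$. ∎

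## C Auxiliary Results

The following lemma is a form of Arimoto's converse.

**Lemma C.1.** *Let $\nu_0,\nu_1,\dots,\nu_n$ be probability measures with densities $L_i=d\nu_i/d\nu_0$. Put $\nu=\frac1n\sum_{i\ge1}\nu_i$ and $\pi_i=\frac1n\,d\nu_i/d\nu$. Let $b\in(0,1)$ and $p=b^{-1/2}$. If $\log\mathbb E_{\nu_0}L_i^p\le p(p-1)\,b\log n$ for all $i$, then*

$$\mathbb E_\nu\max_i\pi_i\le n^{-(1-\sqrt b)^2}.$$

*Proof.* We bound the maximum by the $\ell^p$ norm and apply Jensen's inequality:

$$\mathbb E_\nu\max_i\pi_i=\frac1n\,\mathbb E_{\nu_0}\max_iL_i\le\frac1n\Big(\sum_i\mathbb E_{\nu_0}L_i^p\Big)^{1/p}\le n^{-1+1/p+(p-1)b}.$$

The exponent equals $-(1-\sqrt b)^2$. ∎

We also use four standard facts.

**(F1) Hypercontractivity** (O'Donnell, 2014, Chapters 9 and 11). A polynomial $h$ of degree at most $2l$ satisfies $\|h\|_{L^4(\gamma)}\le3^l\|h\|_\gamma$.

**(F2) Bernstein's inequality in moment form** (by integrating Vershynin, 2018, Theorem 2.8.1). If $Y_1,\dots,Y_d$ are independent and centered, with sub-exponential norms at most $K$, then $\|\sum_jY_j\|_{L^p}\le CK(\sqrt{pd}+p)$ for all $p\ge2$.

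**(F3) Approximation of the sign function** (Gilyén et al., 2019, Lemma 25 of the arXiv version). For $\Delta,\varepsilon\in(0,\frac12)$, there is a real polynomial of degree $O(\Delta^{-1}\log(1/\varepsilon))$ that is bounded by $1$ in absolute value on $[-2,2]$ and is within $\varepsilon$ of $\operatorname{sign}(t)$ for $\Delta\le|t|\le2$.

**(F4) Chebyshev bounds.** Let $P$ be a real polynomial of degree at most $D$ with $|P|\le1$ on $[-1,1]$. Then $|P(t)|\le(2|t|)^D$ for $|t|\ge1$, and the absolute values of the coefficients of $P$ sum to $e^{O(D)}$.
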